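# THE OPTIMAL MARGIN FOR THE AVERAGED BENCHMARK IN ONLINE CONVEX OPTIMISATION WITH PERTURBED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Lower Bound with averaged perturbations

### 1 Introduction

In online convex optimisation with perturbed constraints, an agent picks $x_t\in C$ and then learns a convex cost $f_t$ and a perturbation $b_t\in\mathbb R^m$. After $T$ rounds it should have $\sum_t(g(x_t)+b_t)\le 0$. Its regret against a benchmark set $X\subseteq C$ is

$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{z\in X}\sum_{t=1}^T f_t(z).$$

To remove the constraint violation of the algorithm of Valls et al. [2], Mittal [1] tightens the constraints by a margin $\delta$, an idea from [3]. The margin vanishes as $T\to\infty$, and the benchmark is

$$Y_T(\delta)=\{x\in C: g(x)+\bar b_T+\delta\mathbf 1\le 0\}.$$

The symbol $\bar b_T$ comes from [2], where it denotes the coordinatewise *maximum* of the perturbations. A single bad round can therefore shrink this set drastically. We determine how far the approach can go when the maximum is replaced by the *mean*:

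$$X_T(\delta)=\Big\{x\in C: g(x)+\frac1T\sum_{t=1}^T b_t+\delta\mathbf 1\le 0\Big\}.$$

We assume that $T$ is known, that $b_t\in[0,1]^m$, and that Slater's condition holds with slack $\eta>0$ for every perturbation in this box. The set $C$ has diameter at most $D$, and subgradients have norm at most $F$.

Call an algorithm **$V$-feasible** if $\mathbb E\sum_{t=1}^T(g(x_t)+b_t)\le V\mathbf 1$ on every input sequence. Let $R^*$ be the minimax expected regret of $V$-feasible algorithms against $X_T(\delta)$. The worst case is over all dimensions, sets $C$, functions $g$ and input sequences. Define

$$L=1+\eta-\delta,\qquad \ell=\min\{L,1\},\qquad \Phi=\int_0^1[L-r]^+dr-\eta,\qquad \sigma=\frac{\Phi-V/T}{\ell}.$$

Thus $\Phi=L^2/2-\eta$ if $L\le1$, and $\Phi=1/2-\delta$ if $L\ge1$. In both cases $\sigma\le\ell/2$. If $\sigma\le0$, put $\mathcal E=0$. Otherwise put

$$\kappa=L-\ell+\sigma,\qquad \mu=\frac{mL}{\kappa}e^{-\ell/\sigma},\qquad \Lambda=\ln(1+\mu),\qquad \mathcal E=\frac{\sigma}{L}\min\{\ell,\sigma\Lambda\}.$$

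**Theorem.** *Under the assumptions of Section 2, for all $T,m\ge1$, $\eta>0$, $\delta\in[0,1]$ and $V\ge0$,*

$$\boxed{R^*=\Theta\big(FD(\sqrt T+T\mathcal E)\big)}\tag{1}$$

*with absolute constants. The upper bound is attained by a deterministic algorithm.*

Three consequences are derived in Remark 2.

* **There is a critical margin.** For fixed $m$, $\eta$ and $\delta$, sublinear regret without violation is possible exactly when $\delta\ge\delta^*(\eta)$, where

$$\boxed{\delta^*(\eta)=\begin{cases}1+\eta-\sqrt{2\eta},&\eta\le1/2,\\ 1/2,&\eta\ge1/2.\end{cases}}\tag{2}$$

* **The transition is exponentially flat.** At margin $\delta^*-\epsilon$, the linear part of the regret has slope $e^{-\Theta(1/\epsilon)}$. For fixed $m$, $\eta$ and $\alpha\in(1/2,1)$, the least margin that allows regret $FDT^\alpha$ without violation is

$$\delta^*(\eta)-\frac{\min\{1,\sqrt{2\eta}\}+o(1)}{(1-\alpha)\ln T}.\tag{3}$$

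* **Without a margin, the price is violation $T/2$.** For $\delta=0$ and $V=vT$, with $m,\eta,v$ fixed, sublinear regret is possible exactly when $v\ge1/2$.

The closest lower bound is that of Mannor, Tsitsiklis and Yu [4]. They show that regret and violation cannot both be sublinear against actions that are feasible on average; see [5] for a recent example. These results concern $\delta=0$. Algorithms that compete with always-feasible actions [2, 6] cover $\delta=1$, because $X_T(1)\subseteq Y_T(0)$.

Other positive results restrict the comparator or weaken the goal. The comparator is feasible on all windows of length $o(T)$ in [7], and stays near a given spending schedule in [8]. The algorithm of [9] obtains a constant fraction of the optimal reward. In contrast, a point of $X_T(\delta)$ with $\delta<1$ may be infeasible for $\Omega(T)$ consecutive rounds, and we compete with its full value. To our knowledge, neither the threshold (2) nor the rate (1) was known.

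We prove the lower bound first and the upper bound second. The last part determines when one algorithm can compete with both $X_T$ and $Y_T$.

### 2 Assumptions

**Bounded set** $C\subset\mathbb R^n$ is compact and convex, with Euclidean diameter at most $D$. The constraints $g^1,\dots,g^m:\mathbb R^n\to\mathbb R$ are convex.

**Bounded perturbation** $b_t\in[0,1]^m$. Any other known box can be reduced to this one by shifting and scaling the constraints. Thus $\delta$, $\eta$ and $V$ are measured in units of the perturbation range.

**Bounded subgradients** Each $f_t$ is convex, with subgradients $\|f_t'(x)\|\le F$ on $C$.

**Slater's condition** Some $\hat x\in C$ satisfies $g(\hat x)+(1+\eta)\mathbf 1\le0$.

**Information** The agent knows $C,g,\hat x,T,F,D,\eta,\delta,V$ and may randomise. Violation is measured at time $T$. Regret is charged only when the benchmark set is nonempty, but $V$-feasibility is required on all sequences.

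Throughout, $h=g+(1+\eta)\mathbf 1$. Then $h(\hat x)\le0$, and a point $z\in C$ lies in $X_T(\delta)$ exactly when $h(z)\le L\mathbf 1-\frac1T\sum_t b_t$.

We also use a standard estimate. If $\psi$ is nonincreasing on $[0,1]$, then both $\sum_{t=1}^T\psi(\frac{t}{T})$ and $\sum_{t=1}^T\psi(\frac{t-1}{T})$ are within $\psi(0)-\psi(1)$ of $T\int_0^1\psi$.

### 3 Lemmas and Proofs

The adversary holds each perturbation at 1 until a random time, and then drops it to 0. While a perturbation is held, the reward for using that constraint grows exponentially. Rewards that rise and stop at an unknown time are a familiar device from one-way trading [10] and adversarial bandits with knapsacks [11].

For Lemmas 1 and 2, assume $\sigma>0$ and $N:=\lfloor\ell T\rfloor\ge1$. Fix $\nu\in(0,\sigma]$ and let $\gamma=e^{-1/(T\nu)}$. For $t\le N$, define

$$\beta_t=m\gamma^{t-1},\qquad m_t=\lceil\beta_t\rceil,\qquad q_t=\frac{m_t}{m}\min\{1,\beta_t\},\qquad p_t=\frac{e^{-\ell/\nu}}{q_t}.$$

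Considering $\beta_t\ge1$ and $\beta_t<1$ separately gives

$$\gamma^{t-1}\le q_t\le\gamma^{t-1}+\tfrac1m\mathbb 1[\beta_t\ge1].\tag{4}$$

A *scenario* $\omega$ consists of a uniformly random ordering of the $m$ constraints and an independent time $\tau\in\{1,\dots,N\}$ with $\Pr(\tau\ge t)=\min\{1,\beta_t\}$. We keep only scenarios of positive probability.

For $t\le\tau$, let $S_t$ consist of the first $m_t$ constraints in the ordering. For $t>\tau$, let $S_t=\emptyset$. The perturbation $b_t$ is the indicator vector of $S_t$. These sets decrease, and $\Pr(j\in S_t)=q_t$ for $t\le N$. Finally, put

$$w^j(\omega)=L-\frac1T\#\{t:j\in S_t\}\ge0.$$

#### 3.1 Lemma 1

*Let $C$ be compact and convex, contain $0$ and have diameter at most $D_0$. Let $h$ be linear and nonnegative on $C$. Suppose that there are vectors $a_1,\dots,a_N$ of norm at most $F_0$, and points $z_\omega\in C$, such that:*

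*(i) $\langle a_t,x\rangle\le p_t\sum_{j\in S}h^j(x)$ whenever $x\in C$ and $|S|=m_t$;*

*(ii) $h(z_\omega)=w(\omega)$, and (i) is an equality when $x=z_\omega$, $S=S_t(\omega)$ and $t\le\tau$.*

*Then*

$$R^*\ge\frac{FD}{F_0D_0}\,m e^{-\ell/\nu}\big(T\ell(\sigma-\nu)-T\nu^2-\ell\big).\tag{5}$$

Proof:

By rescaling actions and costs, we may assume $F=F_0$ and $D=D_0$. Take $\hat x=0$. Let $f_t(x)=-\langle a_t,x\rangle$ for $t\le\tau$, and $f_t=0$ afterwards. By (ii), $z_\omega\in X_T(\delta)$. We compare the expected rewards, that is, the negated total costs.

(a) *The agent.* By (i), its expected reward is at most

$$e^{-\ell/\nu}\sum_{j=1}^m\sum_{t=1}^N\mathbb E[h^j(x_t)\mid j\in S_t].$$

The action $x_t$ depends only on $S_1,\dots,S_{t-1}$ and the agent's random seed. Given $S_1,\dots,S_t$ with $j\in S_t$, the event $j\in S_N$ has probability

$$\frac{m_N}{m_t}\cdot\frac{\Pr(\tau\ge N)}{\Pr(\tau\ge t)}=\frac{q_N}{q_t},$$

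whatever those sets are. Hence $\mathbb E[h^j(x_t)\mid j\in S_t]=\mathbb E[h^j(x_t)\mid j\in S_N]$.

Fix a scenario with $j\in S_N$, and change its perturbations after round $N$ to $\mathbf 1$. This does not affect $x_1,\dots,x_N$. On the changed sequence $b_t^j=1$ in every round, so $V$-feasibility gives $\mathbb E\sum_{t\le T}(h^j(x_t)-\eta)\le V$. Since $h\ge0$, it follows that $\mathbb E\sum_{t\le N}h^j(x_t)\le\eta T+V$. The agent's expected reward is therefore at most

$$me^{-\ell/\nu}(\eta T+V).$$

(b) *The comparator.* By (ii), the expected reward of $z_\omega$ equals

$$e^{-\ell/\nu}\sum_{j=1}^m\sum_{t=1}^N\mathbb E[w^j\mid j\in S_t]=me^{-\ell/\nu}\sum_{t=1}^N\Big(L-\frac tT-\frac1T\sum_{k=t+1}^N\frac{q_k}{q_t}\Big).$$

First,

$$\sum_{t=1}^N\Big(L-\frac tT\Big)=\sum_{t=1}^T\Big[L-\frac tT\Big]^+\ge T(\Phi+\eta)-\ell.$$

Next, let $t_1\le N$ be the last index with $\beta_{t_1}\ge1$. For $t\le t_1$ we have $1/\beta_t\le\gamma^{t_1-t}$. So (4) gives

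$$\sum_{t=1}^N\sum_{k=t+1}^N\frac{q_k}{q_t}\le\frac{N\gamma}{1-\gamma}+\sum_{t\le t_1}\frac{t_1-t}{\beta_t}\le\frac{N\gamma}{1-\gamma}+\frac{\gamma}{(1-\gamma)^2}\le\ell T^2\nu+T^2\nu^2.$$

The last step uses $e^x-1\ge x$ and $2\sinh(x/2)\ge x$ at $x=1/(T\nu)$.

Subtracting (a) from (b), and using $T\Phi-V=T\ell\sigma$, bounds the regret averaged over scenarios. Some fixed scenario therefore gives (5). ∎

#### 3.2 Lemma 2

*The following bound holds:*

$$R^*\ge\frac{FD}{14e^2}\Big(\frac{T\mathcal E}{3}-1\Big).\tag{6}$$

Proof:

Choose $\nu$ by $\ell/\nu=\ell/\sigma+\Lambda+2$. Then

$$me^{-\ell/\nu}=\frac{\kappa}{e^2L}\cdot\frac{\mu}{1+\mu}.\tag{7}$$

We construct an instance for Lemma 1 with $D_0=2$ and $F_0=7\kappa$.

(a) *The set.* Let $y_\omega=L-\tau/T$, and let $k_t$ be the least integer $k\ge0$ with $2^k\kappa\ge L-t/T$. With one basis vector $e_\omega$ for each scenario, put

$$z_\omega=\Big(e_\omega,\ 1,\ \Big(\frac{\min\{y_\omega,2^k\kappa\}}{4^k\kappa}\Big)_{k=0}^{k_1}\Big).$$

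Let $C$ be the convex hull of $0$ and these points. Entry $k$ of the last block lies in $[0,2^{-k}]$, so the squared diameter is at most $2+4/3<4$. Define $h(x)=\sum_\omega x_\omega w(\omega)$, where the $x_\omega$ are the entries of the first block.

(b) *The costs.* The entries of $w(\omega)$ are nondecreasing along the ordering, and the first equals $y_\omega$. Since $m_t\ge2$ forces $\tau\ge t$, the entry in any position $i\ge2$ does not depend on $\omega$. Let $\zeta_t$ be the sum of the entries in positions $2,\dots,m_t$.

Give $a_t$ the entry $p_t\zeta_t$ in the middle block, the entry $p_t4^{k_t}\kappa$ at position $k_t$ of the last block, and zeros elsewhere. Then

$$\langle a_t,z_\omega\rangle=p_t\big(\zeta_t+\min\{y_\omega,2^{k_t}\kappa\}\big).$$

The $m_t$ smallest entries of $w(\omega)$ sum to $\zeta_t+y_\omega$. So (i) holds at every $z_\omega$ and at $0$, and hence on $C$. If $t\le\tau$, then $y_\omega\le L-t/T\le2^{k_t}\kappa$, which proves (ii).

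(c) *The norms.* Since $m_t-1<\beta_t\le mq_t$, (7) gives $p_t\zeta_t\le mLe^{-\ell/\nu}\le\kappa$.

Put $\theta=(\ell-t/T)/\nu\ge0$. By (4), $p_t\le e^{-\theta}$. Also $L-t/T=L-\ell+\nu\theta\le\kappa(1+\theta)$, so $2^{k_t}\le2(1+\theta)$. Therefore

$$p_t4^{k_t}\kappa\le4\kappa(1+\theta)^2e^{-\theta}\le16\kappa/e<6\kappa,$$

and $\|a_t\|\le7\kappa$.

(d) *The value.* We have $\ell(\sigma-\nu)-\nu^2=(\Lambda+2)\sigma\nu-\nu^2\ge(1+\Lambda)\sigma\nu$. Moreover, $\frac{\mu}{1+\mu}(1+\Lambda)=(1-e^{-\Lambda})(1+\Lambda)\ge\Lambda$. Thus (5) and (7) give

$$R^*\ge\frac{FD}{14e^2}\Big(\frac{T\sigma\nu\Lambda}{L}-1\Big).$$

Finally, $2\sigma\le\ell$ implies

$$\nu\Lambda\ge\frac{\ell\sigma\Lambda}{2\ell+\sigma\Lambda}\ge\frac13\min\{\ell,\sigma\Lambda\}.\qquad∎$$

#### 3.3 Lemma 3

*For all parameter values in the Theorem,*

$$\boxed{R^*\ge\frac{FD}{325}\big(\sqrt T+T\mathcal E\big).}\tag{8}$$

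Proof:

We use the standard random-sign example. Take $C=[-D/2,D/2]$, $h=0$, $b_t=0$ and $f_t(x)=F\xi_tx$, with independent uniform signs $\xi_t$. Then $X_T(\delta)=C$, and

$$R^*\ge\frac{FD}2\,\mathbb E\Big|\sum_t\xi_t\Big|\ge FD\sqrt{T/12}.$$

The second inequality follows from Hölder's inequality and $\mathbb E(\sum_t\xi_t)^4\le3T^2$.

If $\sigma\le0$ or $\ell T<1$, then $T\mathcal E\le1$, so (6) holds in these cases too. Combining the two bounds gives $\sqrt T+T\mathcal E\le(4\sqrt{12}+42e^2)R^*/(FD)$. ∎

#### 3.4 Remark 1

High dimension is used only to obtain the sharp factor in front of the exponential. For $m=1$, Lemma 1 also applies to

$$C=[0,L],\qquad h(x)=x,\qquad a_t=p_t\le1,\qquad z_\omega=L-\tau/T.$$

Choose $\ell/\nu=\ell/\sigma+2$, so that $\nu\ge\sigma/2$. This one-dimensional instance forces regret at least

$$\frac{FD}{e^2L}\,e^{-\ell/\sigma}\Big(\frac{T\sigma^2}{2}-\ell\Big).\tag{9}$$

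## Matching Upper Bound with a regret account

### 1 Introduction

Every point that can still end up in $X_T(\delta)$ satisfies $h(z)\le u_t$, where

$$u_t=\Big[L\mathbf 1-\frac1T\sum_{k<t}b_k\Big]^+,\qquad t=1,\dots,T+1.$$

When $\sigma\le0$, it suffices to run gradient descent [12] on the shrinking sets $\{h\le u_t\}$. Projections onto shrinking feasible sets are also used in [13].

When $\sigma>0$, the agent must stay below $u_t$ by some slack $s_t$. If the constraint has multiplier $\lambda_t$, this costs regret $\lambda_ts_t$. However, each decrease of $u_t$ weakens the comparator in all earlier rounds, and so refunds some regret. We keep an account $A_t$ of these costs and refunds, and buy as much slack as the account allows, up to a target $2\nu$.

Spending only an accumulated surplus is in the spirit of conservative bandits [14]. The primal step is the proximal step of [1, 2], with a different rule for the multiplier.

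**Algorithm 1: Proximal descent with a regret account**

**Input:** an integer $T_0\in[1,T]$ and numbers $\nu,A\ge0$.

**Initialize:** $\rho=D/(F\sqrt T)$, $M_{T_0}=0$, $A_{T_0+1}=A\mathbf 1$. Play $\hat x$ in rounds $1,\dots,T_0$.

**for** $t=T_0+1,\dots,T$ **do**

1. Let $J_t=\{j:u_t^j\ge L-\ell+3\nu\}$, or $J_t=\emptyset$ if $\nu=0$. Let $C_t=\{x\in C:h^j(x)\le u_t^j\text{ for all }j\notin J_t\}$.

2. Over $x\in C_t$ and $s\in[0,2\nu]^{J_t}$, find a solution $(x_t,s_t)$ of
$$\min\ \langle f'_{t-1}(x_{t-1}),x\rangle+\frac{\|x-x_{t-1}\|^2}{2\rho}-\sum_{j\in J_t}A_t^j\ln s^j\quad\text{s.t.}\quad h^j(x)+s^j\le u_t^j\ \ (j\in J_t).$$
Terms with $A_t^j=0$ are omitted. Let $\lambda_t$ be Lagrange multipliers for the displayed constraints. Set $\lambda_t^j=s_t^j=0$ for $j\notin J_t$.

3. Play $x_t$, observe $f_t$ and $b_t$, and update each coordinate:
$$M_t^j=M_{t-1}^j+\frac{\lambda_t^j}{T},\qquad A_{t+1}^j=A_t^j-\lambda_t^js_t^j+T(u_t^j-u_{t+1}^j)M_t^j.$$

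If $A_t\ge0$, the program is convex, with a lower semicontinuous objective on a compact set. The point $(\hat x,\nu\mathbf 1)$ has finite value and satisfies the displayed constraints strictly. So a solution and multipliers $\lambda_t\ge0$ exist.

The solution minimises the Lagrangian. In particular, for $j\in J_t$, the slack $s_t^j$ minimises $\lambda_t^js-A_t^j\ln s$ on $[0,2\nu]$. Hence

$$h^j(x_t)\le u_t^j-s_t^j,\quad\text{with equality if }\lambda_t^j>0,\tag{10}$$

$$\lambda_t^js_t^j\le A_t^j,\quad\text{with equality if }j\in J_t\text{ and }s_t^j<2\nu.\tag{11}$$

By (11), $A_{t+1}\ge0$, so the algorithm is well defined.

### 2 Lemmas and Proofs

Write $\kappa_\nu=L-\ell+\nu$.

#### 2.1 Lemma 4

*Against $X_T(\delta)$, Algorithm 1 satisfies*

$$R(T)\le FD(\sqrt T+T_0)+mA.\tag{12}$$

*Moreover, for every $j$ and every interval $I$ of rounds after $T_0$,*

$$\kappa_\nu\sum_{t\in I}\lambda_t^j\le FD\big(|I|+\sqrt T/2\big).\tag{13}$$

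Proof:

Write $d_t=f_t'(x_t)$. The Lagrangian is $1/\rho$-strongly convex in $x$ and is minimised over $C_t$ at $x_t$. So, for all $z\in C_t$,

$$\langle d_{t-1},x_t-z\rangle+\langle\lambda_t,h(x_t)-h(z)\rangle\le\frac{\|z-x_{t-1}\|^2-\|z-x_t\|^2-\|x_t-x_{t-1}\|^2}{2\rho}.\tag{14}$$

(a) Take $z=\hat x$. If $\lambda_t^i>0$, then (10) gives $h^i(x_t)\ge\kappa_\nu$. The left side of (14) is therefore at least $\kappa_\nu\lambda_t^j-FD$. Summing over $I$ proves (13), since $D^2/(2\rho)=FD\sqrt T/2$.

(b) Take $z\in X_T(\delta)$. Then $h(z)\le u_{T+1}\le u_t$, so $z\in C_t$ for every $t$. Add to (14) the inequality

$$\langle d_{t-1},x_{t-1}-x_t\rangle\le\frac{\rho F^2}2+\frac{\|x_t-x_{t-1}\|^2}{2\rho}.$$

Summing and using convexity gives

$$\sum_{t=T_0}^{T-1}\big(f_t(x_t)-f_t(z)\big)\le FD\sqrt T+\sum_{t>T_0}\langle\lambda_t,h(z)-h(x_t)\rangle.$$

The other $T_0$ rounds contribute at most $FD$ each. By (10) and a change in the order of summation, coordinate $j$ of the last sum is at most

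$$\sum_{t>T_0}\lambda_t^j\big(s_t^j-(u_t^j-u_{T+1}^j)\big)=\sum_{t>T_0}\big(\lambda_t^js_t^j-T(u_t^j-u_{t+1}^j)M_t^j\big)=A-A_{T+1}^j\le A.\qquad∎$$

#### 2.2 Lemma 5

In Lemmas 5 and 6 we fix a coordinate $j$ and drop its superscript. Let $P=\sum_{t=1}^T(1-b_t)$. Call a round $t>T_0$ *active* if $j\in J_t$. Since $u_t$ is nonincreasing, the active rounds form an interval.

*Let $K\ge0$, and choose*

$$\nu=\frac{\ell}{K+14},\qquad A=\frac{8FDT\nu^2}{\kappa_\nu}e^{-K}.\tag{15}$$

*Then*

$$\sum_{t\text{ active}}(2\nu-s_t)\le KT\nu^2+4\nu P+2\ell\sqrt T.\tag{16}$$

Proof:

Call an active round *short* if $s_t<2\nu$. Only short rounds contribute to (16), and by (11) they empty the account. In an active round $u_t>0$, so $T(u_{t-1}-u_t)=b_{t-1}$.

Put $\overline M=4\nu FD/\kappa_\nu$. By any short round $t$, the initial balance has been spent. Hence $A\le\sum_{T_0<k\le t}\lambda_ks_k\le2\nu TM_t$, that is,

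$$M_t\ge e^{-K}\overline M.\tag{17}$$

We split the short rounds into two groups.

(a) *Short rounds with $M_t\le\overline M$.* The first contributes at most $2\nu$. Consider a later one, and write $b=b_{t-1}$. Then $M_{t-1}>0$ by (17), and $\lambda_ts_t=A_t\ge bM_{t-1}$. If $b>0$, this implies $s_t>0$ and

$$T\ln\frac{M_t}{M_{t-1}}\ge T\ln\Big(1+\frac b{Ts_t}\Big)\ge\frac{b}{s_t+b/T}.$$

By the AM–GM inequality,

$$s_t+\frac bT+T\nu^2\ln\frac{M_t}{M_{t-1}}\ge2\nu\sqrt b\ge2\nu b.$$

This also holds when $b=0$. Therefore

$$2\nu-s_t\le2\nu(1-b_{t-1})+\frac{b_{t-1}}T+T\nu^2\ln\frac{M_t}{M_{t-1}}.$$

Since $M_t$ is nondecreasing, (17) shows that the logarithms sum to at most $K$. The terms $b_{t-1}/T$ sum to at most $\ell$, because $u_t\ge L-\ell$ in active rounds. Let $P_1$ be the sum of $1-b_{t-1}$ over this group. The group contributes at most

$$2\nu+2\nu P_1+\ell+KT\nu^2.$$

(b) *Short rounds with $M_t>\overline M$.* If there are any, let $t'$ be the first and $t''$ the last. Put $I=(t',t'']$ and $P_2=\sum_{t\in I}(1-b_{t-1})$. The account is emptied at both $t'$ and $t''$, so refunds equal costs in between. By (13),

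$$\overline M(|I|-P_2)\le\sum_{t\in I}b_{t-1}M_{t-1}=\sum_{t\in I}\lambda_ts_t\le2\nu\sum_{t\in I}\lambda_t\le\frac{\overline M}2\Big(|I|+\frac{\sqrt T}2\Big).$$

Thus $|I|\le2P_2+\sqrt T/2$. The group contributes at most

$$2\nu(|I|+1)\le4\nu P_2+\nu\sqrt T+2\nu.$$

Group (a) precedes group (b), so $P_1+P_2\le P$. Finally, $\nu\le\ell/14$ gives $\ell+4\nu+\nu\sqrt T\le2\ell\sqrt T$. ∎

#### 2.3 Lemma 6

*(Constraint Violation) Let $W=\sum_{t=1}^T(g(x_t)+b_t)$ in the fixed coordinate.*

*(a) For every choice of parameters, $W\le T\Phi$.*

*(b) If $T_0\ge\ell T$, then $W\le0$.*

*(c) If $T_0<\ell T$ and (15) holds, then $W\le T\Phi-T\ell\nu+3\ell\sqrt T-T_0L/4$.*

Proof:

We have $W=\sum_th(x_t)-\eta T-P$. Put $p=P/T$ and $\psi(r)=[L-[r-p]^+]^+$. Since $\sum_{k<t}b_k\ge[t-1-P]^+$, we have $u_t\le\psi(\frac{t-1}T)$. Also $\psi(0)-\psi(1)\le\ell$, and

$$\int_0^1\psi=pL+\int_0^{1-p}[L-r]^+dr\le pL+\Phi+\eta-\int_{1-p}^1(L-r)\,dr=\Phi+\eta+p-\frac{p^2}2.$$

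Together with $h(\hat x)\le0$ and (10), this gives

$$W\le T\Phi+\ell-\frac{P^2}{2T}-\sum_{t\le T_0}u_t-\sum_{t>T_0}s_t.\tag{18}$$

(a) Use $u_1=L\ge\ell$ in (18).

(b) If $\ell=1$, the agent always plays $\hat x$. Otherwise $\ell=L$, and for $t>T_0$ we have $u_t\le[L-(t-1-P)/T]^+\le P/T$. In both cases $\sum_th(x_t)\le P$.

(c) Since $u_t\ge L-(t-1)/T$, we have $\sum_{t\le T_0}u_t\ge T_0L/2$. For the same reason, there are at least $T(\ell-3\nu)-T_0$ active rounds. Substituting Lemma 5 into (18),

$$W\le T\Phi-2T\ell\nu+(K+6)T\nu^2+\Big(4\nu P-\frac{P^2}{2T}\Big)+3\ell\sqrt T-T_0\Big(\frac L2-2\nu\Big).$$

Now use $4\nu P-P^2/(2T)\le8T\nu^2$, $(K+14)\nu=\ell$ and $2\nu\le L/4$. ∎

#### 2.4 Lemma 7

*For all parameter values in the Theorem, Algorithm 1 can be tuned so that, on every sequence,*

$$\boxed{\sum_{t=1}^T(g(x_t)+b_t)\le V\mathbf 1,\qquad R(T)\le FD\big(14\sqrt T+e^{19}\,T\mathcal E\big).}\tag{19}$$

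*If $\sigma\le0$, the regret is at most $FD(\sqrt T+1)$.*

Proof:

If $\sigma\le0$, take $T_0=1$ and $\nu=A=0$. Since $T\Phi\le V$, Lemmas 4 and 6(a) give the claim.

Now let $\sigma>0$. We use (15), with $K$ chosen below so that $\nu\le\sigma$, and

$$T_0=\min\Big\{T,\ \Big\lceil\frac{4T\ell(\sigma-\nu)}L+12\sqrt T\Big\rceil\Big\}.$$

Since $T\Phi=V+T\ell\sigma$, Lemma 6(b) or 6(c) bounds the violation by $V$. By (12),

$$R(T)\le14FD\sqrt T+\frac{4FDT\ell(\sigma-\nu)}L+mA.$$

(a) Suppose $\mu\le e^{-14}$. Since $\kappa\le L$, we have $\mu\ge e^{-\ell/\sigma}$. So $K=\ell/\sigma-14$ is nonnegative, and it gives $\nu=\sigma$. Using $\mu\le2\Lambda$ and $\Lambda\le1$,

$$mA=8e^{14}FDT\frac{\sigma^2\mu}L\le16e^{14}FDT\mathcal E.$$

(b) Suppose $\mu>e^{-14}$. Take $K=\ell/\sigma+\Lambda$, so that $\nu<\sigma$. The function $\nu^2/\kappa_\nu$ increases with $\nu$, and $\mu/(1+\mu)\le\min\{1,\Lambda\}$. Hence

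$$mA\le8FDT\frac{\sigma^2}L\cdot\frac\mu{1+\mu}\le8FDT\mathcal E.$$

Also $\ell(\sigma-\nu)=(\Lambda+14)\sigma\nu$, which is at most $\sigma\min\{\ell,(\Lambda+14)\sigma\}$. Since $\Lambda\ge e^{-14}/2$, we obtain $\ell(\sigma-\nu)/L\le(1+28e^{14})\mathcal E$.

Both cases give (19). ∎

Lemmas 3 and 7 prove the Theorem. The constants have not been optimised.

#### 2.5 Remark 2

When $\sigma>0$ and $\mu\le1$, the rate simplifies to

$$\boxed{R^*=\Theta\Big(FD\Big(\sqrt T+mT\,\frac{\sigma^2}{\sigma+[\eta-\delta]^+}\,e^{-\ell/\sigma}\Big)\Big).}\tag{20}$$

In this range, the linear dependence on the number of constraints cannot be avoided. The range always includes $m=1$, because $L/\kappa\le\ell/\sigma$.

We now fix $m$ and $\eta$, and derive the three consequences stated at the start.

*The critical margin.* The function $\Phi$ decreases strictly in $\delta$ and vanishes at $\delta^*(\eta)$. For $\delta\ge\delta^*$, Lemma 7 gives regret at most $FD(\sqrt T+1)$ without violation. For fixed $\delta<\delta^*$ and $V=o(T)$, we have $\sigma\to\Phi/\ell>0$, so the regret is $\Omega(T)$. By (9), this happens already with one variable, one affine constraint and linear costs. In particular, the vanishing margin of [1] cannot be carried over to the mean.

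*The transition.* Let $V=0$, $\delta=\delta^*-\epsilon$ and $\ell_*=\min\{1,\sqrt{2\eta}\}$, with $\epsilon>0$ small.

* If $\eta<1/2$, then $\ell=L=\ell_*+\epsilon$ and $\Phi=\ell_*\epsilon+\epsilon^2/2$. So $\ell/\sigma=\ell_*/\epsilon+O(1)$ and $\kappa=\sigma$.
* If $\eta\ge1/2$, then $\ell=1$, $\sigma=\epsilon$ and $\kappa=\eta-1/2+2\epsilon$.

With constants that now depend on $m$ and $\eta$,

$$\mathcal E=\begin{cases}\Theta(\epsilon\,e^{-\ell_*/\epsilon}),&\eta\le1/2,\\ \Theta(\epsilon^2e^{-1/\epsilon}),&\eta>1/2.\end{cases}$$

For $\epsilon=c/\ln T$ this gives $T\mathcal E=T^{1-\ell_*/c+o(1)}$. Since $R^*$ is nonincreasing in $\delta$, (3) follows.

*No margin.* If $\delta=0$ and $V=vT$, then $\ell=1$ and $\sigma=1/2-v$. So the regret is sublinear exactly when $v\ge1/2$, however large $\eta$ is.

## Competing with both benchmarks

### 1 Introduction

Neither of the sets $X_T(\delta)$ and $Y_T(\delta')$ contains the other in general. We therefore ask when the averaged benchmark can be *added* to that of [1]. The threshold (2) appears again, with the tightening $\delta'$ in place of the Slater slack. We extend (2) by $\delta^*(0)=1$.

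### 2 Analysis

#### 2.1 Lemma 8

*Keep the same assumptions, and fix $\delta\in[0,1]$ and $\delta'\in[0,\eta]$. Measure regret against $X_T(\delta)\cup Y_T(\delta')$.*

*(a) If $\delta\ge\delta^*(\delta')$, some deterministic $1$-feasible algorithm has regret at most $FD(\sqrt T+1)$.*

*(b) If $\delta<\delta^*(\delta')$, every $V$-feasible algorithm with $V=o(T)$ has worst-case regret $\Omega(T)$, already for $n=m=1$.*

Proof:

Put $\Phi'=\int_0^1\max\{1-\delta-r,-\delta'\}\,dr$. This is $\Phi$ with $\eta$ replaced by $\delta'$. So $\Phi'\le0$ exactly when $\delta\ge\delta^*(\delta')$.

(a) Work in one coordinate. Let $B_t=\frac1T\sum_{k\le t}b_k$ and $\bar b_t=\max_{k\le t}b_k$, with $B_0=\bar b_0=0$. Run Algorithm 1 with $T_0=1$, $\nu=A=0$ and the levels

$$u_t=1+\eta-\min\{\delta+B_{t-1},\ \delta'+\bar b_{t-1}\}\ge0.$$

Each $C_t$ contains $\hat x$ and both benchmark sets, and all multipliers vanish. The proof of (12) therefore gives the regret bound.

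Let $\delta''=\min\{\delta,\delta'\}$. Since $b_t\le\bar b_t$,

$$u_t+b_t-1-\eta\le\max\{b_t-\delta-B_{t-1},-\delta''\}+(\bar b_t-\bar b_{t-1}).$$

The last terms sum to at most 1. The sum of the maxima is convex in $(b_1,\dots,b_T)$, so it is largest at a sequence of zeros and ones. There, each zero contributes $-\delta''$, and the $i$th one contributes $\max\{1-\delta-\frac{i-1}T,-\delta''\}\ge-\delta''$. The all-ones sequence is therefore a maximiser.

For $r\le1$ we have $\max\{1-\delta-r,-\delta''\}=\max\{1-\delta-r,-\delta'\}$. So the sum of the maxima is at most $T\Phi'+1\le1$. Playing $\hat x$ in round 1 saves $u_1\ge1$, which leaves violation at most 1.

(b) Take $C=[0,1+\eta]$, $h(x)=x$, $\nu=\Phi'/2$ and $\gamma=e^{-1/(T\nu)}$. Draw $\tau\in\{1,\dots,T\}$ with $\Pr(\tau\ge t)=\gamma^{t-1}$. For $t\le\tau$, set $b_t=1$ and $f_t(x)=-e^{-1/\nu}\gamma^{1-t}x$. Afterwards set both to zero.

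On the event $\tau\ge t$, the action $x_t$ has the same law as in the scenario $\tau=T$. In that scenario, $V$-feasibility gives $\mathbb E\sum_tx_t\le\eta T+V$. So the agent's expected reward is at most $e^{-1/\nu}(\eta T+V)$.

Let $w(k)=\max\{L-k/T,\eta-\delta'\}$. The point $w(\tau)$ lies in the union of the benchmarks. Since $\mathbb E[\tau-t\mid\tau\ge t]\le\gamma/(1-\gamma)\le T\nu$, its expected reward is

$$e^{-1/\nu}\sum_{t=1}^T\mathbb E[w(\tau)\mid\tau\ge t]\ge e^{-1/\nu}\sum_{t=1}^T\big(w(t)-\nu\big)\ge e^{-1/\nu}\big(T(\eta+\Phi'-\nu)-1\big).$$

The expected regret is thus at least $e^{-2/\Phi'}(T\Phi'/2-V-1)=\Omega(T)$. Rescaling to the given $F$ and $D$ multiplies this by $FD/(1+\eta)$. ∎

#### 2.2 Remark 3

In [1] the tightening $\delta'$ tends to zero, and $\delta^*(\delta')\to1$. So an algorithm with sublinear violation cannot have sublinear regret against both that benchmark and $X_T(\delta)$, for any fixed $\delta<1$. For a fixed tightening $\delta'\le\min\{\eta,1/2\}$, the least fixed margin that can be added is exactly

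$$\boxed{\delta=1+\delta'-\sqrt{2\delta'}.}$$
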